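\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sat}{sat}

\title{\bf The best attainable concordance index is root-$n$ estimable, but not in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest concordance index (c-index) that any scoring rule can attain is a model-free measure of how well a set of prognostic markers discriminates. We show that it can be estimated at the root-$n$ rate whenever the conditional survival function can, as in Aalen's additive hazards model. We then show that a root-$n$ estimator with polynomial running time exists for these models if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the exponential time hypothesis, the best rate that polynomial time can guarantee is essentially $1/\log n$. We construct an estimator with error $(\log\log n)^5/\log n$, and for every $\eta>0$ an additive hazards distribution at which no polynomial-time estimator has error $(\log n)^{-1-\eta}$. This distribution does not change with $n$, has finitely many markers and no censoring, and its regression coefficients are smooth and known. The same limit applies to the c-index of any scoring rule learned in polynomial time. In the same models the best attainable time-dependent AUC is root-$n$ estimable in polynomial time.
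\end{abstract}

\section{Introduction}\label{sec:intro}

A prognostic study is usually about markers, and only incidentally about the scoring rule built from them. The brain cancer study analysed by \citet{breum} asks, for instance, whether one measurement of tumour volume discriminates as well as another. These authors construct debiased estimators of the c-index \citep{harrell,uno}, the concordance probability \citep{gonen} and the time-dependent area under the ROC curve ($\mathrm{AUC}_t$). They evaluate a linear rule with a model-free coefficient, and leave other choices of coefficient open. The choice of rule matters, since a comparison of two linear rules can change when a marker is replaced by its logarithm. The estimand that involves no such choice is the best attainable c-index, which is informally
\begin{equation}\label{eq:informal}
C^*=\sup_{\text{scoring rules}}\Pr(i\text{ has a higher score than }j\mid i\text{ fails before }j).
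\end{equation}
It is invariant under one-to-one transformations of the markers, and cannot decrease when a marker is added.

For $\mathrm{AUC}_t$ the best rule is the $t$-year risk. For the c-index there is no such formula when survival curves cross. \citet{nowak} show that pairwise comparisons of subjects may then be cyclic, so that \eqref{eq:informal} is a weighted feedback arc set problem, and they give a consistent but computationally expensive method. \citet{wolock} use \eqref{eq:informal} to define variable importance and develop efficient inference for it. Their theory needs an estimate of the best rule whose error is negligible on the root-$n$ scale. They compute a rule by boosting, and note the need for further theory in the case of the c-index. This raises the question of whether any practicable method can deliver the required accuracy.

In this paper we show that none can, under standard assumptions from complexity theory, and we determine what can be achieved instead. The difficulty already arises in the models most favourable to \citet{breum}, where their linear rule is exactly optimal for $\mathrm{AUC}_t$ at every $t$. These include the additive hazards model of \citet{aalen}. In that model $C^*$ is root-$n$ estimable, while the rate that polynomial time can guarantee is $(\log n)^{-1}$, up to an arbitrarily small change in the exponent. The lower bound holds at one fixed distribution. It therefore applies to the pointwise asymptotics of semiparametric theory, and not only to minimax risk.

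Optimal ordering has long been known to be NP-hard \citep{cohen}, and \citet{duchi} use this to obtain negative results for convex surrogate losses. \citet{leipold} prove NP-hardness for weights given by an antisymmetric bilinear form, which is the structure we use. In these results the dimension grows with the instance, so they give no rate in a fixed regression model. Our main technical step is a reduction in fixed dimension that loses almost nothing in accuracy. Gaps between statistical and computational rates are mostly derived in high dimension from average-case conjectures \citep{berthet}. \citet{blanc} derive such gaps from NP-hardness for specially constructed concept classes. We are not aware of an earlier computational lower bound on the rate of estimation of a discrimination measure.

Section~\ref{sec:prelim} defines the estimands and models. Section~\ref{sec:est} gives the two estimators, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conc} discusses what the results do and do not imply. All proofs are in the Appendix.

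\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

The data are $n$ independent copies of $\{\min(T,C),I(T\le C),X\}$, where $T$ is a failure time, $C$ is a censoring time and $X\in\mathbb R^d$ is a vector of markers with law $\mu$. Write $S(t\mid x)=P(T>t\mid X=x)$ and $S(t)=P(T>t)$, and fix a horizon $\tau$. Empirical averages are denoted by $\mathbb P_n$, and the empirical law of the markers by $\mu_n$.

\begin{assumption}\label{as:cont}
The function $S(\cdot\mid x)$ is continuous for every $x$, and $S(\tau)<1$.
\end{assumption}

Censoring enters our upper bounds only through an initial estimator, which may be data-adaptive and may use the whole sample.

\begin{assumption}\label{as:init}
Estimates $\hat S(\cdot\mid X_i)$, $i=1,\dots,n$, are computed in polynomial time. They are non-increasing, right-continuous step functions on $[0,\tau]$ with rational values in $[0,1]$.
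\end{assumption}

We measure the error of the initial estimator by
\[
e_n=\mathbb P_n\sup_{t\le\tau}|\hat S(t\mid X)-S(t\mid X)|.
\]

\subsection{Discrimination measures}

For a measurable scoring rule $f$ and two independent subjects, let
\[
C_\tau(f)=E\big[I\{f(X_1)>f(X_2)\}+\tfrac12I\{f(X_1)=f(X_2)\}\,\big|\,T_1<T_2,\ T_1\le\tau\big],
\qquad C^*_\tau=\sup_fC_\tau(f).
\]
The truncated concordance probability is $\{1-S^2(\tau)\}C_\tau(f)$, so our results apply to it as well.

Put $T^\tau=T$ if $T\le\tau$ and $T^\tau=\tau+1$ otherwise. Define the antisymmetric kernel
\[
w(x,x')=E\{\sgn(T^\tau_2-T^\tau_1)\mid X_1=x,X_2=x'\}.
\]
Symmetrizing in the two subjects gives
\begin{equation}\label{eq:kappa}
C^*_\tau=\frac12+\frac{\kappa^*}{2\{1-S^2(\tau)\}},\qquad
\kappa^*=\kappa^*(\mu)=\sup_f\iint\sgn\{f(x)-f(x')\}\,w(x,x')\,d\mu(x)\,d\mu(x').
\end{equation}
For an antisymmetric matrix $W$, let $\opt(W)$ be the maximum of $\sum_{i\prec j}W(i,j)$ over all total orders $\prec$ of its indices. If $\mu$ is uniform on a list $x_1,\dots,x_M$, with repetitions allowed, then Lemma~\ref{lem:basic} in the Appendix shows that
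\begin{equation}\label{eq:opt}
\kappa^*=2M^{-2}\opt(W),\qquad W(i,j)=w(x_i,x_j).
\end{equation}

The same symmetrization shows that, when $0<S(t)<1$, the best attainable $\mathrm{AUC}_t$ is
\begin{equation}\label{eq:auc}
\mathrm{AUC}^*_t=\frac12+\frac{E|S(t\mid X_1)-S(t\mid X_2)|}{4S(t)\{1-S(t)\}}.
\end{equation}
Substituting $\hat S$ and $\mu_n$ in \eqref{eq:auc} takes polynomial time and gives error $O_P(n^{-1/2}+e_n)$.

\subsection{Regression models and running time}

Let $g$ be one of the links $g(s)=s$, $-\log s$, $\log(-\log s)$ or $\log\{s/(1-s)\}$, and consider the model
\begin{equation}\label{eq:model}
g\{S(t\mid x)\}=\alpha(t)+\beta_t^Tx,\qquad 0<t\le\tau.
\end{equation}
Here $\beta_t$ equals the assumption-lean coefficient $\mathrm{var}(X)^{-1}\mathrm{cov}[g\{S(t\mid X)\},X]$ used by \citet{breum}. Up to sign, $\beta_t^TX$ attains $\mathrm{AUC}^*_t$. The third link with constant $\beta_t$ gives the Cox model, in which survival curves do not cross and the linear predictor also attains $C^*_\tau$.

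The second link gives the additive hazards model. Suppose that $X$ is bounded with non-singular variance, that censoring is independent of $T$ given $X$, and that the conditional probability of being at risk at $\tau$ is bounded away from zero. Then Aalen's least squares estimator is root-$n$ consistent uniformly in $t$ \citep[Chapter~5]{ms}. After truncation to $[0,1]$, taking running minima and rounding, it gives $e_n=O_P(n^{-1/2})$.

A \emph{polynomial-time estimator} is a randomized algorithm that is given $n$ and access to the binary expansions of the observations, and returns a rational number within $n^{O(1)}$ steps. Our lower bounds use one of the following two hypotheses. In both, an algorithm may be randomized and may err with probability $1/3$.

\begin{assumption}[$\mathrm{NP}\not\subseteq\mathrm{BPP}$]\label{as:np}
No algorithm decides satisfiability of 3-CNF formulas in polynomial time.
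\end{assumption}

\begin{assumption}[Exponential time hypothesis]\label{as:eth}
No algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.
\end{assumption}

Assumption~\ref{as:eth} follows from the usual form of the randomized hypothesis, stated in terms of the number of variables, by the sparsification lemma \citep{ipz,dell}.

\section{Estimation}\label{sec:est}

\subsection{A root-$n$ estimator}

Let $\hat w$ be the kernel computed from $\hat S$, and let $\hat W(i,j)=\hat w(X_i,X_j)$. Define
\begin{equation}\label{eq:hatC}
\hat\kappa=2n^{-2}\opt(\hat W),\qquad
\hat C_\tau=\frac12+\frac{\hat\kappa}{2[1-\{\mathbb P_n\hat S(\tau\mid X)\}^2]}.
\end{equation}
The maximum is over all $n!$ orders of the sample, yet it does not overfit.

\begin{theorem}\label{th:rootn}
Under Assumptions~\ref{as:cont} and \ref{as:init} there is a universal constant $c$ such that
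\[
E|\hat\kappa-\kappa^*|\le c\,n^{-1/2}+4E(e_n).
\]
Consequently $\hat C_\tau-C^*_\tau=O_P(n^{-1/2}+e_n)$.
\end{theorem}

The constant does not depend on $d$, and a best rule need not be unique or even exist. The proof uses the fact that a score is one-dimensional, in the spirit of lower complexity adaptation in optimal transport \citep{hundrieser}.

\subsection{A polynomial-time estimator}\label{sec:alg}

The concordance of a rule depends only on the joint distribution of score and failure time, which is a distribution on the plane. We list coarse descriptions of all such distributions and use linear programming to find those that can be attained. Enumeration followed by linear programming is the standard approach to dense ordering problems \citep{arora,frieze}; see also \citet{kms}. Working on the plane is what keeps the list short.

Let $L\ge2$ be an integer, $D=2^h$ and $Z=L(h+1)^2$. A dyadic rectangle in $\{1,\dots,D\}^2$ is a product of two intervals of the form $\{(j-1)2^l+1,\dots,j2^l\}$, so there are $(h+1)^2$ shapes. A \emph{signature} assigns a non-negative integer $k_R$ to each dyadic rectangle $R$, such that the sum over the rectangles of each shape is at most $Z$. A measure $H$ \emph{fits} the signature if $k_R\le ZH(R)\le k_R+1$ for all $R$.

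Take $D$ to be the least power of two with $D\ge2L+1$, and proceed as follows.
\begin{enumerate}
\item Divide the support of the estimated marginal law of $T^\tau$ into at most $2L+1$ consecutive groups, each being a single point or having probability at most $1/L$. Let $\hat p_i(b)$ be the estimated probability of group $b$ for subject $i$.
\item For each signature, look for numbers $\pi(i,a)\ge0$ with $\sum_{a=1}^D\pi(i,a)=1/n$ such that $H(a,b)=\sum_i\pi(i,a)\hat p_i(b)$ fits the signature. This is a linear feasibility problem.
\item Let $\tilde\kappa$ be the largest value of $\sum\sgn(a'-a)\sgn(b'-b)H(a,b)H(a',b')$ among the solutions found. Let $\tilde C_\tau$ be \eqref{eq:hatC} with $\tilde\kappa$ in place of $\hat\kappa$.
\end{enumerate}

\begin{theorem}\label{th:alg}
Under Assumptions~\ref{as:cont} and \ref{as:init}, $|\tilde\kappa-\hat\kappa|\le18/L$, and the running time is $\exp\{O(L\log^5L)\}\,n^{O(1)}$. With $L$ of order $\log n/(\log\log n)^5$, the estimator $\tilde C_\tau$ runs in polynomial time and
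\[
\tilde C_\tau-C^*_\tau=O_P\left\{\frac{(\log\log n)^5}{\log n}+e_n\right\}.
\]
\end{theorem}

\section{Large sample limits of polynomial-time estimators}\label{sec:lower}

Our main result is that the exponent of $\log n$ in Theorem~\ref{th:alg} cannot be improved. Call a distribution \emph{regular} if
\begin{itemize}
\item it satisfies \eqref{eq:model} and has no censoring;
\item $X$ has non-singular variance and takes values in a cube $\mathcal X\subset\mathbb R^d$;
\item the conditional density of $T$ is supported on $[0,2\tau]$, and is positive and infinitely differentiable on $[0,2\tau]\times\mathcal X$;
\item $S(t\mid x)$ can be evaluated to $\ell$ digits in time polynomial in $\ell$.
\end{itemize}
At a regular distribution we may take $\hat S$ to be a discretization of $S$ itself, with $e_n=O(1/n)$. The estimator $\hat C_\tau$ is then root-$n$ consistent.

\begin{theorem}\label{th:main}
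Let $g$ be any of the four links.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:np} there is a regular distribution $P$ at which no polynomial-time estimator $\check C_n$ satisfies $\check C_n-C^*_\tau=O_P(n^{-a})$ for any $a>0$.
\item[(b)] Under Assumption~\ref{as:eth}, for every $\eta>0$ there is a regular distribution $P$ at which no polynomial-time estimator $\check C_n$ satisfies $\check C_n-C^*_\tau=O_P\{(\log n)^{-1-\eta}\}$.
\end{enumerate}
The number of markers $d$ is an absolute constant in (a), and depends only on $\eta$ in (b).
\end{theorem}

The distribution is chosen before the estimator, and the estimator may use the true $\alpha$ and $\beta$. Only the marker distribution is unknown. The hypothesis in part (a) is also necessary.

\begin{corollary}\label{cor:iff}
For each link there is a fixed conditional survival function of the form \eqref{eq:model} on a cube $\mathcal X$ with the following property. A polynomial-time estimator of $C^*_\tau$ that is root-$n$ consistent under every marker distribution on $\mathcal X$ exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.
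\end{corollary}

The limits carry over to learning a scoring rule, whatever its representation.

\begin{corollary}\label{cor:score}
Let $\hat f_n$ be a scoring rule that is fitted and evaluated in polynomial time. Under the hypotheses and at the distributions of Theorem~\ref{th:main}, the loss $C^*_\tau-C_\tau(\hat f_n)$ is not $O_P(n^{-a})$ for any $a>0$ in case (a), and is not $O_P\{(\log n)^{-1-\eta}\}$ in case (b).
\end{corollary}

This covers boosting, survival forests and neural networks trained for polynomially many steps. In particular, none of them yields a rule whose loss is negligible on the root-$n$ scale at these distributions.

The key to the proof is the following reduction. For $v=(a,b)$ and $v'=(a',b')$ in $\mathbb R^r\times\mathbb R^r$, put $\omega(v,v')=a^Tb'-a'^Tb$. Let $\sat(\varphi)$ be the largest number of clauses of a formula $\varphi$ that can be satisfied simultaneously.

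\begin{proposition}\label{prop:red}
Fix an integer $B$ and $\delta>0$. There are an integer $r$, a constant $c>0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ with $N$ clauses, in which each variable occurs in at most $B$ clauses, it returns rational vectors $v_1,\dots,v_M\in[-1,1]^{2r}$ with $M=(12B+7)N$, and rational numbers $V$ and $\gamma\ge cN^{-3\delta}$. The matrix $W(i,j)=\omega(v_i,v_j)$ satisfies
\[
\opt(W)=V+\gamma\sat(\varphi).
\]
\end{proposition}

The dimension $2r$ does not depend on $N$, so all formulas can be encoded in one regression model. By \eqref{eq:opt}, a constant fraction of unsatisfied clauses changes the c-index by almost $1/N$. An estimator with error well below $1/\log n$ would detect this change from $2^{o(N)}$ simulated observations.

The marker distribution in Theorem~\ref{th:main} is discrete. Outside model \eqref{eq:model}, a logarithmic lower bound already holds for one uniformly distributed marker, however many derivatives are assumed. Take $\tau=1$ and an integer $s\ge1$. Let $\mathcal P_s$ be the class of uncensored distributions with $X$ uniform on $[0,1]$ and $T\in[0,2]$, whose conditional density is at least $1/4$ and has all partial derivatives in $(t,x)$ of order at most $s$ bounded by one.

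\begin{theorem}\label{th:one}
With a binned empirical survival function as $\hat S$, the estimator $\hat C_\tau$ has error $O_P(n^{-1/3})$ uniformly over $\mathcal P_s$. Under Assumption~\ref{as:eth}, for every $\eta>0$, every polynomial-time estimator satisfies
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_s}P\{|\check C_n-C^*_\tau|>(\log n)^{-1-2s-\eta}\}\ge1/4.
\]
\end{theorem}

\section{Concluding remarks}\label{sec:conc}

\citet{blanche} prefer $\mathrm{AUC}_t$ to the c-index because the latter is not proper for $t$-year risks. Our results give a second and independent reason. Once survival curves may cross, the best attainable $\mathrm{AUC}_t$ remains easy to estimate and the best attainable c-index does not. The same then holds for comparisons of marker sets, since an uninformative set has $C^*_\tau=1/2$. A polynomial-time root-$n$ theory for the c-index must therefore restrict the scoring rule, as \citet{breum} do, or restrict the distribution beyond model \eqref{eq:model}.

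The lower bounds are conditional, as Corollary~\ref{cor:iff} shows they must be. They concern constructed distributions and a subsequence of sample sizes, and do not say that the optimization is difficult in a typical study. The number of markers in Theorem~\ref{th:main}(b) grows quickly as $\eta$ decreases. We have not determined the exact exponent of $\log n$ for a given $d$ or for the class $\mathcal P_s$, nor the smallest $d$ for which Theorem~\ref{th:main}(a) holds.

\appendix
\section{Appendix}

\subsection{Two basic lemmas}

Let $F_x$ be the distribution function of $T^\tau$ given $X=x$. A \emph{randomized score} is a real random variable $U$ that is independent of $T$ given $X$. Small values indicate high risk, so a rule $f$ corresponds to $U=-f(X)$. If $H$ is the law of $(U,T^\tau)$, put
\[
\kappa(H)=E\{\sgn(U_2-U_1)\sgn(T^\tau_2-T^\tau_1)\}.
\]
The next lemma does not require $F_x$ to be continuous.

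\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Every randomized score has $\kappa(H)\le\kappa^*$, and \eqref{eq:opt} holds.
\item[(ii)] If the distribution functions of $H$ and $H'$ differ by at most $\epsilon$ everywhere, then $|\kappa(H)-\kappa(H')|\le16\epsilon$.
\item[(iii)] Replacing $F$ by $F'$ changes $w(x,x')$ by at most $2\|F_x-F'_x\|_\infty+2\|F_{x'}-F'_{x'}\|_\infty$. Replacing $\mu$ by $\mu'$ changes $\kappa^*$ by at most $2\|\mu-\mu'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By rounding and dominated convergence we may assume that $U$ takes finitely many values. Average its conditional probabilities over the cells of finer and finer finite partitions that generate the Borel sets. The averages converge in $L_1(\mu)$. We may therefore also assume that the conditional law of $U$ is constant on the cells of a finite partition.

Draw one value from that law for each cell, independently, and assign it to the whole cell. Pairs of subjects in different cells have the same expected contribution as before. Pairs in the same cell contribute zero both before and after. Hence some non-random rule attains at least $\kappa(H)$.

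For \eqref{eq:opt}, an order of the list defines a randomized score. Conversely, a rule defines an order of the list with the same expected value when ties are broken at random.

(ii) The difference is the integral, with respect to $(H+H')(du',dt')$, of
\[
\int\sgn(u'-u)\sgn(t'-t)\,(H-H')(du,dt).
\]
Write $\sgn(u'-u)=I(u<u')+I(u\le u')-1$, and likewise for $t$. The constant term in the product integrates to zero. Each of the other eight terms contributes at most $\epsilon$.

(iii) The first claim follows from $\int\sgn(t'-t)\,dF_x(t)=F_x(t'-)+F_x(t')-1$, changing one distribution at a time. The second follows from $|w|\le1$.
\end{proof}

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item[(i)] A finite ordered set with non-negative weights of total at most one can be divided into at most $2L+1$ consecutive groups, each being a single point or having weight at most $1/L$.
\item[(ii)] Every measure of mass at most one on $\{1,\dots,D\}^2$ fits some signature. Two measures that fit the same signature differ by at most $1/L$ on every product of initial or final segments. If $D\le5L^2$, the signatures can be listed in time $\exp\{O(L\log^5L)\}$.
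\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $j=1,\dots,L$, mark the first point, if any, at which the cumulative weight is at least $j/L$. Take the marked points and the runs of unmarked points as groups.

(ii) Take $k_R=\lfloor ZH(R)\rfloor$. An initial or final segment is a disjoint union of at most $h+1$ dyadic intervals, which gives the bound $(h+1)^2/Z=1/L$. For each shape, a signature specifies a multiset of at most $Z$ out of at most $D^2$ rectangles. There are thus at most $(D^2+1)^{Z(h+1)^2}$ signatures.
\end{proof}

\subsection{Proof of Theorem \ref{th:rootn}}

Let $\kappa_n=\kappa^*(\mu_n)$, computed with the true kernel. Lemma~\ref{lem:basic}(iii) gives $|\hat\kappa-\kappa_n|\le4e_n$. Changing one $X_i$ changes $\kappa_n$ by at most $4/n$, so $\mathrm{var}(\kappa_n)\le4/n$ by the Efron--Stein inequality. Evaluating a fixed rule on the sample gives $E\kappa_n\ge(1-1/n)\kappa^*$. It remains to prove that $E\kappa_n\le\kappa^*+O(n^{-1/2})$.

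Divide $[0,\tau]$ into $n$ intervals of marginal probability at most $1/n$. Replace $T^\tau$ by the label of its interval, or by $n+1$ if $T>\tau$. Two independent failure times fall in the same interval with probability at most $1/n$, so $\kappa^*$ and $E\kappa_n$ change by at most $1/n$. We may thus assume that $T^\tau\in\{1,\dots,n+1\}$.

Let $u_1,\dots,u_n$ be the ranks in an optimal order of the sample, and let
\[
\hat H(a,t)=n^{-1}\sum_iI(u_i\le a)F_{X_i}(t).
\]
This is the distribution function of a law with $\kappa(\hat H)=\kappa_n$. Let $\mathcal H$ be the convex set of distribution functions of $(U,T^\tau)$ under $\mu$, for randomized scores $U$ with values in $\{1,\dots,n\}$. For an array $\nu(a,t)$ with $\|\nu\|_1\le1$, define
\[
h_\nu(x)=\max_{1\le u\le n}\ \sum_{a\ge u}\sum_t\nu(a,t)F_x(t),\qquad\text{so that }|h_\nu|\le1.
\]
Then $\sup_{H\in\mathcal H}\langle\nu,H\rangle=\int h_\nu\,d\mu$ and $\langle\nu,\hat H\rangle\le\int h_\nu\,d\mu_n$. By the minimax theorem,
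\[
\inf_{H\in\mathcal H}\|\hat H-H\|_\infty=\sup_{\|\nu\|_1\le1}\inf_{H\in\mathcal H}\langle\nu,\hat H-H\rangle\le\sup_{\|\nu\|_1\le1}\int h_\nu\,d(\mu_n-\mu).
\]
By Lemma~\ref{lem:basic}(i) and (ii), $\kappa_n-\kappa^*$ is at most $16$ times the right-hand side.

We bound the covering numbers of $\{h_\nu\}$ in $L_2(Q)$ for an arbitrary probability measure $Q$. Write $p_x(G)=P(T^\tau\in G\mid X=x)$.

First group the values of $a$ by Lemma~\ref{lem:net}(i), with weights $\sum_t|\nu(a,t)|$. Restricting $u$ to the first elements of the groups changes $h_\nu$ by at most $1/L$.

Next group the values of $t$ into $G_1,G_2,\dots$, with weights $\int p_x(\{t\})\,dQ(x)$ and with $L^2$ in place of $L$. This grouping does not depend on $\nu$. Replace $F_x(t)$ by its value at the last element of the group of $t$. For a single point nothing changes. For any other group $G$ the change is at most $p_x(G)$, whose $L_2(Q)$ norm is at most $\{\int p_x(G)\,dQ\}^{1/2}\le1/L$. Since $\|\nu\|_1\le1$, the function $h_\nu$ changes by at most $1/L$ in $L_2(Q)$.

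Thus $h_\nu$ is within $2/L$ of the function
\[
x\mapsto\max_i\sum_jp_x(G_j)\,\nu'\{(i',j'):i'\ge i,\ j'\ge j\},
\]
where $\nu'$ is $\nu$ summed within groups. After adding leading rows and trailing columns of zeros, $\nu'$ is a signed measure of total variation at most one on $\{1,\dots,D\}^2$, with $D\le5L^2$ a power of two. By Lemma~\ref{lem:net}(ii), signatures for its positive and negative parts determine the displayed function to within $2/L$.

The logarithm of the covering number at radius $6/L$ is therefore $O(L\log^5L)$, uniformly in $Q$ and $n$. The uniform entropy integral is finite, so the expected supremum is $O(n^{-1/2})$ with a universal constant \citep[Theorem~2.14.1]{vdvw}. The statement about $\hat C_\tau$ follows from \eqref{eq:kappa} and $\mathbb P_n\hat S(\tau\mid X)-S(\tau)=O_P(n^{-1/2}+e_n)$. \qed

\subsection{Proof of Theorem \ref{th:alg}}

Work under the estimated law, in which the subject is uniform on $\{1,\dots,n\}$. Two independent times fall in the same group that is not a single point with probability at most $1/L$. Grouping the times therefore changes the value of any score by at most $1/L$. Every solution $\pi$ in step 2 is a randomized score, so $\tilde\kappa\le\hat\kappa+1/L$.

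Conversely, take an optimal order and group its ranks by Lemma~\ref{lem:net}(i). The joint law $H^*$ of grouped rank and grouped time has $\kappa(H^*)\ge\hat\kappa-2/L$. It fits some signature, and the linear problem for that signature is feasible. By Lemmas~\ref{lem:net}(ii) and \ref{lem:basic}(ii), the solution found has value at least $\kappa(H^*)-16/L$. The running time follows from Lemma~\ref{lem:net}(ii), and the rate from Theorem~\ref{th:rootn}. \qed

\subsection{Proof of Proposition \ref{prop:red}}

\subsubsection{A robust linear order in fixed dimension}

We need a matrix of bounded rank that has the sign of $u'-u$ and has no very small entries off the diagonal. The obvious choice $(u'-u)/J$, for $u,u'\le J$, has entries as small as $1/J$. The construction below is a self-similar set in a Heisenberg group, and is related to the vertical curves studied by \citet{kozh}.

\begin{lemma}\label{lem:order}
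Let $b\ge100^{1/\delta}$ be an integer. For every $J\ge2$ one can compute in time polynomial in $J$ rational vectors $y_u,y'_u\in[-1,1]^{b+2}$, $u=1,\dots,J$, and a rational $\theta\ge J^{-\delta}/200$, such that $\Gamma(u,u')=y_u^Ty'_{u'}$ is antisymmetric and
\[
\theta\le\Gamma(u,u')\le1\qquad\text{for all }u<u'.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\log_bJ\rceil$. Label the indices in lexicographic order by strings $i=(i_1,\dots,i_k)$ of digits in $\{1,\dots,b\}$. Let $\Sigma$ be the $b\times b$ matrix with $\Sigma(a,a')=\sgn(a'-a)$, and let $\mathbf e_a$ be the $a$th unit vector. Put
\[
z_i=\sum_m10^{-m}\mathbf e_{i_m},\qquad
t_i=-\sum_{m<m'}10^{-m-m'}\Sigma(i_m,i_{m'}),\qquad
y_i=(1,-t_i,z_i),\qquad y'_i=(t_i,1,\Sigma z_i).
\]
Then $\Gamma(i,j)=t_j-t_i+z_i^T\Sigma z_j$ is antisymmetric, and it equals
\[
\sum_m10^{-2m}\Sigma(i_m,j_m)+\sum_{m<m'}10^{-m-m'}\{\Sigma(i_m,i_{m'})-\Sigma(j_m,j_{m'})+\Sigma(i_m,j_{m'})+\Sigma(i_{m'},j_m)\}.
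\]
The expression in braces vanishes when $i_m=j_m$. Suppose that $i$ and $j$ first differ in position $l$, with $i_l<j_l$. Then
\[
|\Gamma(i,j)-10^{-2l}|\le\sum_{m>l}10^{-2m}+4\sum_{l\le m<m'}10^{-m-m'}\le10^{-2l}\Big(\frac1{99}+\frac{400}{891}\Big)<\frac{10^{-2l}}2.
\]
Take $\theta=100^{-k}/2$.
\end{proof}

\subsubsection{The matrix}

We may assume that the variables within each clause are distinct. Colour the variables greedily with $q=2B+1$ colours so that variables in a common clause have different colours. For each clause and each colour missing from it, add a new variable of that colour. Every clause $e$ now has exactly one variable of each colour $c$. Let $s(e,c)$ be $1$, $-1$ or $0$ according as that variable is unnegated, negated or new. Each colour has at most $N$ variables.

Take $J=3qN$ \emph{slots}, divided into $q$ consecutive segments of length $3N$. Give the variables of colour $c$ distinct slots in the middle third of segment $c$. Let $u(e,c)$ be the slot of the variable of colour $c$ in clause $e$. An assignment $(\chi_u)$ with values $\pm1$ satisfies $e$ exactly when $s(e,c)\chi_{u(e,c)}=1$ for some $c$.

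The items to be ordered are the $N$ clauses and two \emph{frame items} $u^+$ and $u^-$ for each slot $u$. Their number is $(6q+1)N=M$. Take $\Gamma$ and $\theta$ from Lemma~\ref{lem:order}. For a clause $e$ and a slot $u$ in segment $c$, define
\[
A_e(u^\pm)=\begin{cases}
-L_{ec}&\text{if $u$ is in the first third,}\\
\Gamma\{u(e,c),u\}\pm\theta s(e,c)/2&\text{if $u$ is in the middle third,}\\
R_{ec}&\text{if $u$ is in the last third.}
\end{cases}
\]
Here
\[
L_{ec}=2-\frac1N\sum_{u<u(e,c)}\Gamma\{u,u(e,c)\},\qquad
R_{ec}=2-\frac1N\sum_{u>u(e,c)}\Gamma\{u(e,c),u\},
\]
with sums over the middle third of segment $c$, so both numbers lie in $[1,2]$. We have $|A_e|\le2$. Within segment $c$ the following holds.
\begin{itemize}
\item The items in slots before $u(e,c)$ have $A_e\le-\theta/2$, and their sum is $-4N$.
\item The two items in slot $u(e,c)$ have $A_e=\pm\theta s(e,c)/2$.
\item The items in slots after $u(e,c)$ have $A_e\ge\theta/2$, and their sum is $4N$.
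\end{itemize}
In particular, $A_e$ sums to zero over each segment.

Put $\rho=\theta^2/(80B)$ and define $W$ as follows. Between frame items in slots $u$ and $u'$ it is $\Gamma(u,u')$. Between two clauses it is zero. Between a clause $e$ and a frame item $j$ it is $W(e,j)=-W(j,e)=\rho A_e(j)$.

To write $W(i,j)=a_i^Tb_j-a_j^Tb_i$, use blocks of coordinates numbered $0,\dots,q$.
\begin{itemize}
\item In block $0$, a frame item in slot $u$ has $a=y_u/2$ and $b=y'_u$.
\item In block $c\ge1$, clause $e$ has $a=\rho\,(y_{u(e,c)},\,\theta s(e,c)/2,\,-L_{ec},\,R_{ec})$.
\item In block $c\ge1$, an item $u^\pm$ of segment $c$ has $b=(0,0,1,0)$, $(y'_u,\pm1,0,0)$ or $(0,0,0,1)$, according as $u$ lies in the first, middle or last third.
\end{itemize}
All other entries are zero. The vectors $v_i=(a_i,b_i)$ have entries in $[-1,1]$, and their dimension depends only on $B$ and $\delta$.

\subsubsection{The optimal order}

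Let $V_0=4\sum_{u<u'}\Gamma(u,u')$. We claim that
\begin{equation}\label{eq:claim}
\opt(W)=V_0+8\rho N^2+\rho\theta\sat(\varphi).
\end{equation}
This proves the proposition, with $\gamma=\theta^3/(80B)$.

Fix an order of all items. Let $\sigma(j)$ be the rank of frame item $j$ among the frame items. Let $\sigma_0(j)$ be its rank after the frame is sorted by slot, keeping the order within each slot. Set $\chi_u=1$ if $u^-$ precedes $u^+$, and $\chi_u=-1$ otherwise.

Let $I$ be the number of pairs that $\sigma$ and $\sigma_0$ order differently, and let $m_j=|\sigma(j)-\sigma_0(j)|$. Item $j$ belongs to at least $m_j$ such pairs, so $\sum_jm_j\le2I$, as in \citet{diaconis}. Each such pair involves two different slots. Hence pairs of frame items contribute at most $V_0-2\theta I$ in total.

Write $P_k=\{j:\sigma(j)\le k\}$ and $P^0_k=\{j:\sigma_0(j)\le k\}$, and let $A_e(P)=\sum_{j\in P}A_e(j)$. Since $A_e$ sums to zero, a clause $e$ preceded by exactly $k$ frame items contributes $-2\rho A_e(P_k)$. Choose $c$ with $6(c-1)N\le k\le6cN$, and put
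\[
k_{ec}=2u(e,c)-1,\qquad D_e=\max(|k-k_{ec}|-1,0).
\]
The three properties of $A_e$ give
\begin{equation}\label{eq:peak}
-A_e(P^0_k)\ \begin{cases}
=4N+\theta s(e,c)\chi_{u(e,c)}/2&\text{if }k=k_{ec},\\
=4N&\text{if }|k-k_{ec}|=1,\\
\le4N-\theta D_e/2&\text{if }|k-k_{ec}|>1.
\end{cases}
\end{equation}

To attain \eqref{eq:claim}, sort the frame by slot and order each slot according to an optimal assignment. Place each satisfied clause at $k_{ec}$ for the colour $c$ of a true literal, and each other clause at $k_{e1}+1$.

For the upper bound, return to an arbitrary order. The sets $P_k$ and $P^0_k$ have the same size, so
\[
-A_e(P_k)\le-A_e(P^0_k)+4|P^0_k\setminus P_k|.
\]
An item $j\in P^0_k\setminus P_k$ has $0\le k-\sigma_0(j)\le m_j-1$. Therefore at most $\theta D_e/8$ of these items have $m_j\le\theta D_e/8$. Let $E_e$ be the set of the others. By \eqref{eq:peak},
\[
-A_e(P_k)\le4N+\frac\theta2\,\mathbf 1\{\chi\text{ satisfies }e\}+4|E_e|.
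\]
If $j\in E_e$, then $m_j\ge1$ and
\[
|\sigma_0(j)-k_{ec}|\le(m_j-1)+(D_e+1)\le9m_j/\theta.
\]
For a given $j$, this leaves at most $10m_j/\theta$ possibilities for the slot $u(e,c)$. Each slot serves at most $B$ clauses. Hence
\[
\sum_e|E_e|\le\frac{10B}\theta\sum_jm_j\le\frac{20BI}\theta.
\]
The value of the order is thus at most
\[
V_0-2\theta I+2\rho\Big\{4N^2+\frac\theta2\sat(\varphi)+\frac{80BI}\theta\Big\}.
\]
The terms in $I$ cancel by the choice of $\rho$, which proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{th:main}}

We use the following form of the quasi-linear PCP theorem \citep{bss,dinur}, combined with the linear-size reduction to bounded occurrence of \citet{py}.
\begin{quote}
There are constants $B$ and $\epsilon_0>0$ and a polynomial-time map with the following property. It takes a 3-CNF formula with $m$ clauses to a 3-CNF formula $\varphi$ with $N\le m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $B$ clauses. If the first formula is satisfiable then $\sat(\varphi)=N$, and otherwise $\sat(\varphi)\le(1-\epsilon_0)N$.
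\end{quote}
For part (a), put $\delta=1$ and consider the rates $r_n=n^{-1/h}$, $h=1,2,\dots$. For part (b), assume without loss of generality that $\eta$ is rational, and put $\delta=\eta/20$ and $r_n=(\log n)^{-1-\eta/2}$. Let $r$ be as in Proposition~\ref{prop:red}, and fix an integer $K\ge5+1/\delta$.

\subsubsection{The regression model}\label{app:model}

Rescale time so that $\tau=1$, and let $S_0(t)=1-t/2$ on $[0,2]$. Let $\phi(t)=\exp[-1/\{t(1-t)\}]$ on $(0,1)$ and $\phi=0$ elsewhere. Put
\[
\phi_k(t)=\phi'(4rt-2k+1)\quad(k=1,\dots,r),\qquad
\psi=(\phi_1',\dots,\phi_r',\phi_1,\dots,\phi_r).
\]
The $\phi_k$ have disjoint supports in $(0,1/2]$, and every component of $\psi$ integrates to zero.

Consider two distribution functions $t/2+A(t)$ and $t/2+\tilde A(t)$, where $A$ and $\tilde A$ are smooth with compact support in $(0,1)$. Integration by parts shows that their kernel is
\begin{equation}\label{eq:parts}
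w=\int_0^1(A-\tilde A)\,dt+2\int_0^1A\,d\tilde A.
\end{equation}
For $A=v^T\psi$ and $\tilde A=v'^T\psi$ this equals $c_0\,\omega(v,v')$, where $c_0=2\int(\phi_1')^2\,dt>0$. The value is unchanged if the same function, supported in $[1/2,1)$, is added to both $A$ and $\tilde A$.

The markers are $x_0$ and $x_{\mathbf m}$, where $\mathbf m$ runs over the multi-indices in $2r$ variables with $1\le|\mathbf m|\le K$. Take $\alpha(t)=g\{S_0(t)\}$, and let the coefficients be
\[
\beta_{t,0}=-g'\{S_0(t)\}\phi(4t-2),\qquad
\beta_{t,\mathbf m}=g^{(|\mathbf m|)}\{S_0(t)\}\frac{\{-\psi(t)\}^{\mathbf m}}{\mathbf m!}.
\]
These are smooth with compact support in $(0,1)$. For $x$ in a small enough cube $\mathcal X$ around the origin, \eqref{eq:model} therefore defines a survival function on $[0,2]$ with smooth density between $1/4$ and $3/4$. It is built from elementary functions and can be evaluated in polynomial time. Since $S(1\mid x)=1/2$ for every $x$, we have $C^*_\tau=1/2+2\kappa^*/3$.

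Let $x(\xi,v)$ be the point with $x_0=\xi$ and $x_{\mathbf m}=v^{\mathbf m}$. On $[1/2,1]$ its survival function depends only on $\xi$. It decreases as $\xi$ increases, strictly so on $(1/2,3/4)$. It follows that
\begin{equation}\label{eq:mono}
w\{x,x(\xi,0)\}\text{ is non-increasing in }\xi,\qquad w\{x(\xi,0),x(\xi',0)\}>0\ \text{ if }\xi>\xi'.
\end{equation}
On $[0,1/2]$, the expression $\alpha(t)+\beta_t^Tx(\xi,v)$ is the Taylor polynomial in $v$ of degree $K$ of $g\{S_0(t)-v^T\psi(t)\}$. Hence the survival function there is $S_0(t)-v^T\psi(t)+O(|v|^{K+1})$, uniformly in $t$. By \eqref{eq:parts} and Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:bilinear}
w\{x(\xi,\epsilon v),x(\xi,\epsilon v')\}=c_0\epsilon^2\omega(v,v')+O(\epsilon^{K+1})
\end{equation}
as $\epsilon\to0$, uniformly over $v,v'\in[-1,1]^{2r}$.

\subsubsection{Defeating one estimator}\label{app:one}

Let $\nu$ be a finitely supported measure on $\mathcal X$ with rational atoms and weights, and with total mass $1-\pi<1$. Let $\xi$ be rational, with $x(\xi,0)$ in the interior of $\mathcal X$, and suppose that
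\begin{equation}\label{eq:dom}
w\{x,x(\xi,0)\}>0\quad\text{for every atom $x$ of }\nu.
\end{equation}
For a formula $\varphi$ as above, let $\epsilon=2^{-\lceil\delta\log_2N\rceil}$. Let $Q_\varphi$ be uniform on the list $x(\xi,\epsilon v_i)$, $i=1,\dots,M$, with $v_i$ from Proposition~\ref{prop:red}, and put $\mu_\varphi=\nu+\pi Q_\varphi$. Define the sample size $n(\varphi)$ as $N^{7h}$ in part (a). In part (b), define it as $2^{\lceil N^\zeta\rceil}$, where $\zeta<1$ is rational and $\zeta(1+\eta/2)>1+\eta/4$.

\begin{lemma}\label{lem:stage}
Under the relevant hypothesis, for every polynomial-time estimator there are formulas $\varphi$ with arbitrarily large $N$ such that, for $n=n(\varphi)$,
\[
P_{\mu_\varphi}\{|\check C_n-C^*_\tau(\mu_\varphi)|>r_n\}>1/4.
\]
\end{lemma}

\begin{proof}
For large $N$, continuity and \eqref{eq:dom} give $w(x,x')>0$ for all atoms $x$ of $\nu$ and $x'$ of $Q_\varphi$. It is then optimal to rank all atoms of $\nu$ first. With $\kappa^*(\nu)$ defined as in \eqref{eq:kappa},
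\[
\kappa^*(\mu_\varphi)=\kappa^*(\nu)+2\pi\iint w\,d\nu\,dQ_\varphi+\pi^2\kappa^*(Q_\varphi).
\]
By \eqref{eq:opt}, \eqref{eq:bilinear} and Proposition~\ref{prop:red},
\[
\kappa^*(Q_\varphi)=2c_0\epsilon^2M^{-2}\{V+\gamma\sat(\varphi)\}+O(\epsilon^{K+1}).
\]
The two cases $\sat(\varphi)=N$ and $\sat(\varphi)\le(1-\epsilon_0)N$ give values of the term involving $\sat(\varphi)$ that differ by at least a constant times $N^{-1-5\delta}$. Both $\epsilon^{K+1}$ and $r_{n(\varphi)}$ are of smaller order than this gap.

The other terms can be computed to any accuracy $N^{-O(1)}$ in time polynomial in $N$. Indeed, $c_0$ and the values of $w$ are integrals of smooth functions that can be evaluated in polynomial time, and $\kappa^*(\nu)$ is a maximum over a fixed finite set of orders. We can therefore compute a threshold for $C^*_\tau(\mu_\varphi)$ that separates the two cases with a margin larger than $r_{n(\varphi)}$.

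The estimator can also be run on simulated data. The conditional density of $T$ is bounded above and below. By inverting the distribution function, the first $\ell$ digits of an observation can be generated in time polynomial in $\ell$ and $N$, with total variation error $O(2^{-\ell})$. Take $\ell$ to be $n$ plus the running time of the estimator. The total error over the sample then tends to zero.

Suppose that the lemma is false. Simulating the estimator and comparing it with the threshold then decides between the two cases, for all large $N$, with error probability at most $1/3$. Formulas with bounded $N$ are handled by exhaustive search. In part (a) the running time is polynomial in $m$, contrary to Assumption~\ref{as:np}. In part (b) it is $m^{O(1)}+2^{O(N^\zeta)}=2^{o(m)}$, contrary to Assumption~\ref{as:eth}.
\end{proof}

\subsubsection{One distribution for all estimators}

We finish with a diagonal argument, of the kind used for individual lower bounds in \citet[Chapter~7]{dgl}. There are countably many polynomial-time estimators. List them so that each occurs infinitely often; in part (a), list the pairs consisting of an estimator and an integer $h$.

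Fix small positive rationals $\xi_0>\xi_1>\xi_2>\cdots$. Let $\nu_1$ spread mass $1/2$ equally over $d+1$ affinely independent rational points near $x(\xi_0,0)$. By \eqref{eq:mono} they can be chosen so that $(\nu_1,\xi_1)$ satisfies \eqref{eq:dom}.

Suppose that $(\nu_k,\xi_k)$ satisfies \eqref{eq:dom} and that $\nu_k$ has mass $1-\pi_k$. Apply Lemma~\ref{lem:stage} to the $k$th entry of the list, obtaining $\varphi_k$ and $n_k=n(\varphi_k)\ge k$. By \eqref{eq:mono} we may take $\varphi_k$ so large that every atom $x$ of $Q_{\varphi_k}$ has $w\{x,x(\xi_{k+1},0)\}>0$. Choose a positive rational
\[
\pi_{k+1}\le\min\{\pi_k/2,\ r_{n_k}/8,\ 1/(20n_k)\},
\]
and put $\nu_{k+1}=\nu_k+(\pi_k-\pi_{k+1})Q_{\varphi_k}$. By \eqref{eq:mono} again, $(\nu_{k+1},\xi_{k+1})$ satisfies \eqref{eq:dom}.

The measures $\nu_k$ increase to a probability measure $\mu$. Together with the model of Appendix~\ref{app:model}, it defines a regular distribution $P$. We have $\|\mu-\mu_{\varphi_k}\|_1\le2\pi_{k+1}$. Hence the two values of $C^*_\tau$ differ by at most $r_{n_k}/2$, by Lemma~\ref{lem:basic}(iii). The two laws of a sample of size $n_k$ differ by at most $1/20$ in total variation distance. For the $k$th entry of the list, therefore,
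\[
P\{|\check C_{n_k}-C^*_\tau|>r_{n_k}/2\}>1/5.
\]
Every entry occurs infinitely often, so no polynomial-time estimator has error $o_P(r_n)$. In part (a) this holds for every $h$, and we take $h>1/a$. In part (b) we use $(\log n)^{-1-\eta}=o(r_n)$. \qed

\subsection{Proofs of the corollaries and of Theorem \ref{th:one}}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Use the model of Appendix~\ref{app:model} with $\delta=1$, whose construction needs no hypothesis. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorem~\ref{th:main}(a) rules out such an estimator. If $\mathrm{NP}\subseteq\mathrm{BPP}$, then $\opt(\hat W)$ can be found by binary search in polynomial time, with error probability at most $1/n$. Apply Theorem~\ref{th:rootn} with $\hat S$ a discretization of the known function $S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:score}]
Fit the rule on half of the sample and compute its empirical c-index on the other half. There is no censoring, so this is a ratio of bounded U-statistics, and it estimates the c-index of the fitted rule with error $O_P(n^{-1/2})$. Using only $n$ digits of each failure time changes the result with probability tending to zero. A rule with the stated loss would thus give a polynomial-time estimator that contradicts Theorem~\ref{th:main}.
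\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
With bins of width $n^{-1/3}$, the bound on the first derivative and the Dvoretzky--Kiefer--Wolfowitz inequality give $E(e_n)=O(n^{-1/3})$ uniformly. Theorem~\ref{th:rootn} then gives the first claim.

For the second, apply Proposition~\ref{prop:red} with $3\delta<\eta$. For $x\in[(i-1)/M,i/M]$, let
\[
P(T\le t\mid X=x)=t/2+\epsilon\,\phi(Mx-i+1)\,v_i^T\psi(t),\qquad\epsilon=c_1M^{-s}.
\]
This distribution belongs to $\mathcal P_s$ if the rational constant $c_1>0$ is small enough. Let $\bar\phi=\int\phi\,dt$. By \eqref{eq:parts}, the double integral in \eqref{eq:kappa} for a rule $f$ equals
\[
c_0\epsilon^2\bar\phi^2M^{-2}\sum_{i,j}W(i,j)\,E\sgn(U_j-U_i).
\]
Here the $U_i$ are independent, and $U_i$ is $-f$ evaluated at a point with density proportional to $\phi(Mx-i+1)$. The sum is at most $2\opt(W)$, with equality for a rule that is constant on each interval. Thus
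\[
\kappa^*=2c_0\epsilon^2\bar\phi^2M^{-2}\{V+\gamma\sat(\varphi)\}.
\]
The two cases of the PCP theorem are separated by at least a constant times $N^{-1-2s-3\delta}$. Now argue as in Lemma~\ref{lem:stage}, with $n=2^{\lceil N^\zeta\rceil}$ for a rational $\zeta<1$ such that $\zeta(1+2s+\eta)>1+2s+3\delta$.
\end{proof}

\end{document}
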